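# On Estimating the Fréchet Distance and Other Covariance Divergences: A Subsampling-Based Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to estimate the Fréchet distance (FID) between two arbitrary distributions on the unit ball of $\mathbb R^d$. For sample sizes from order $d/\log d$ up to any fixed power of $d$, the minimax error is $\Theta(\sqrt{d/(n\log n)})$. Consistent estimation is therefore possible with fewer samples than dimensions. The estimator is a fixed linear combination of ridge-regularized plug-in values on subsamples. The same weights work for every smooth homogeneous divergence that is operator convex along line segments, including the kernel Kullback–Leibler divergence. We also show that the logarithmic gain does not extend to all rotation-invariant functionals. Deciding whether two covariance matrices are a simultaneous rotation of a given pair, or $\epsilon$-far from being one, takes $\Theta(d/\epsilon^2)$ samples, as many as learning them.

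## 1 Introduction

Two data distributions are often compared through the covariance matrices of their features. The best-known example is the Fréchet inception distance [15], the standard score for generative models. Another is the kernel Kullback–Leibler (KL) divergence [3]. Both are usually computed by substituting empirical covariances, and the resulting bias is large when the dimension $d$ is comparable to the sample size $n$. For FID, no unbiased estimator exists [6].

Known corrections for FID are either heuristic [9], or assume independent components and more samples than dimensions [24]. Learned features need not have such structure. To our knowledge, the distribution-free sample complexity has remained open, including the question of whether $o(d)$ samples can suffice.

Discrete distributions suggest an answer. They correspond to features that are standard basis vectors. In that case $O(d/\log d)$ samples estimate, to constant accuracy, every $\ell_1$-Lipschitz property of a pair of distributions that is invariant under relabeling [26]. The proofs count the occurrences of each symbol. Two covariance matrices generally have no common eigenbasis, so there is nothing to count.

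We show that the discrete rates nevertheless hold for FID and the kernel KL divergence (Corollaries 3.3 and 3.4). Both follow from one dimension-free statement (Theorem 3.2): up to a negligible error, the mean of our estimator lies between the true divergence and its regularization with a ridge of order $1/(n\log n)$.

The general discrete principle, in contrast, is false for covariance matrices. A natural invariant and Lipschitz functional of two matrices requires a linear number of samples (Theorem 3.5).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Logarithms are natural, PD means positive definite, and RMSE means root mean squared error. Let $\mathcal S$ be the set of real positive semidefinite $d\times d$ matrices of trace at most one. Pairs of matrices are added and scaled componentwise, and $\mathbf I=(I,I)$.

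### 2.1 Divergences between Covariance Matrices

Let $P,Q$ be distributions on the unit ball of $\mathbb R^d$. We observe independent samples $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_n\sim Q$. Define
$$
X=(A,B)=(\mathbb E\,x_1x_1^\top,\ \mathbb E\,y_1y_1^\top),\qquad
\hat X_m=(\hat A_m,\hat B_m)=\frac1m\sum_{i\le m}(x_ix_i^\top,\ y_iy_i^\top).
$$
The squared Bures distance and the relative entropy are
$$
\mathsf B(A,B)=\operatorname{tr}A+\operatorname{tr}B-2F(A,B),\qquad F(A,B)=\operatorname{tr}(B^{1/2}AB^{1/2})^{1/2},
$$
$$
\mathsf{KL}(A,B)=\operatorname{tr}(A\log A-A\log B-A+B).
$$
The function $\sqrt{\mathsf B}$ is a metric [5]. When the samples are unit-norm kernel features, $\mathsf{KL}(A,B)$ is the kernel KL divergence. If $P,Q$ have means $\mu_P,\mu_Q$ and centered covariances $C_P,C_Q$, then
$$
\mathrm{FID}(P,Q)=\|\mu_P-\mu_Q\|^2+\mathsf B(C_P,C_Q)\le 6 .
$$

We use the following lower bounds for discrete distributions.

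**Lemma 2.1 ([12]; for (b), also [8]).** *For every $\kappa\ge1$ there are $c,C>0$ such that the following holds when $d$ is large and $n\le d^\kappa$. Suppose that $n$ samples are drawn from each of two unknown distributions $p,q$ on $[d]$.*

*(a) If $n\ge Cd/\log d$, every estimator of $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ has worst-case RMSE at least $c\sqrt{d/(n\log n)}$.*

*(b) If $R\ge C\log^2d$ and $n\ge CRd/\log d$, every estimator of $\sum_ip_i\log(p_i/q_i)$ has worst-case RMSE at least $cRd/(n\log n)$ over pairs with $p_i\le Rq_i$ for all $i$.*

### 2.2 Operator Convex Functions

A real function on an interval is *operator convex* if it is convex in the semidefinite order when applied to Hermitian matrices, of any size, with spectrum in that interval. This property is preserved by affine changes of variable, sums and positive mixtures. The functions $t^2$ and $1/t$ (for $t>0$) have it. Hence so does $\ell_1(t)^2/\ell_2(t)$ whenever $\ell_1,\ell_2$ are affine and $\ell_2>0$.

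We need three classical representations. All measures in them are positive.

**Lemma 2.2.**

*(a) (Kraus; [4, Theorem V.4.6].) If $f$ is operator convex on $(-1/r,1/r)$, then for a finite measure $\mu$,*
$$f(t)=f(0)+f'(0)t+\int_{[-r,r]}\frac{t^2}{1-st}\,d\mu(s).$$

*(b) ([2, Theorem 3.1].) If $f$ is bounded, nonincreasing and operator convex on $(0,\infty)$, then for a constant $\alpha$ and a finite measure $\nu$,*
$$f(\gamma)=\alpha+\int_{(0,\infty)}\frac{t}{t+\gamma}\,d\nu(t).$$

*(c) ([23, Theorem 6.2].) If $f$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and has nonnegative imaginary part on the upper half-plane, then for some $\alpha,\beta\ge0$ and a measure $\mu$,*
$$f(z)=\alpha+\beta z+\int_{(0,\infty)}\frac{z}{z+t}\,d\mu(t).$$

## 3 Divergence Estimation with Subsamples and Ridges

### 3.1 The Extrapolated Estimator

We introduce the following class of divergences.

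**Definition 3.1.** A *Löwner divergence* is a smooth function $D\ge0$ on pairs of PD $d\times d$ matrices such that

1. $D(cY)=cD(Y)$ for $c>0$, and $D(\mathbf I)=0$;
2. for all PD pairs $Y_0,Y_1$, the scalar function $u\mapsto D((1-u)Y_0+uY_1)$ is operator convex on $(0,1)$.

Both $\mathsf B$ and $\mathsf{KL}$ belong to this class (Lemma 6.1). Condition 2 gives operator convexity on every open interval of a line that stays in the PD cone.

For $Y\in\mathcal S^2$ and $\gamma>0$, put $D_\gamma(Y)=D(Y+\gamma\mathbf I)$. A convex homogeneous function is subadditive, so $D_\gamma(Y)$ is nonincreasing in $\gamma$. Let $D_0(Y)=\lim_{\gamma\downarrow0}D_\gamma(Y)$. For $\mathsf B$ and $\mathsf{KL}$, this is the usual value on semidefinite pairs.

Fix $\delta\in(0,1/2]$. Throughout, $n$ is sufficiently large in terms of $\delta$ alone. Set
$$
k=\Big\lfloor\frac{\delta\log n}{7}\Big\rfloor,\qquad
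\rho=\tfrac12e^{-21/\delta},\qquad
\tau=\frac{10\log n}{\rho^2n},\qquad
\gamma_*=\frac{2\pi^2\tau}{k^2}=\Theta_\delta\Big(\frac1{n\log n}\Big).
$$

> **Algorithm 1: Extrapolation in subsample size and ridge**
>
> 1. For $i,j\in[k]$, let $m_i=n-i\lfloor n/(2k)\rfloor$ and $\gamma_j=\tau(1+j/k)$.
> 2. Compute the weights
> $$a_i=\prod_{l\in[k]\setminus\{i\}}\frac{m_i}{m_i-m_l},\qquad b_j=\frac{\prod_{l=1}^{k-1}\big(1+\frac{\gamma_j}{2\tau}\cot^2\frac{l\pi}{k}\big)}{\prod_{l\in[k]\setminus\{j\}}(1-\gamma_j/\gamma_l)} .$$
> 3. Return $\hat D=\sum_{i,j}a_ib_j\,D_{\gamma_j}(\hat X_{m_i})$.

The algorithm evaluates the divergence $O(\log^2n)$ times. Its weights do not depend on the divergence, the dimension or the data. The following guarantee is proved in Section 5.

**Theorem 3.2.** *Let $D$ be a Löwner divergence in any dimension, and let $M=\sup_{Y\in\mathcal S^2}D_{1/n}(Y)$. For all $P,Q$ with $D_0(X)<\infty$,*
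$$
D_{\gamma_*}(X)-\frac M{n^2}\ \le\ \mathbb E\hat D\ \le\ D_0(X)+\frac M{n^2},
$$
$$
\operatorname{Var}\hat D\le n^{2\delta}\max_{i,j}\operatorname{Var}D_{\gamma_j}(\hat X_{m_i}).
$$

### 3.2 Minimax Error

The next two results are proved in Section 6.

**Corollary 3.3.** *There is an estimator of $\Phi=\mathrm{FID}(P,Q)$ whose RMSE, for every $d$ and all $P,Q$ on the unit ball, is*
$$
O_\delta\Big(\min\Big\{\Phi,\sqrt{\frac{\Phi\,d}{n\log n}}\Big\}+n^{-1/2+\delta}\Big).
$$
*For fixed $\kappa\ge1$, large $d$ and $Cd/\log d\le n\le d^\kappa$, with $C$ as in Lemma 2.1, the minimax RMSE is $\Theta_\kappa\big(\sqrt{d/(n\log n)}\big)$.*

Thus $\Theta(d/(\epsilon^2\log d))$ samples are necessary and sufficient for a small error $\epsilon\ge d^{-O(1)}$. When $\Phi=0$, the error is $O_\delta(n^{-1/2+\delta})$ in every dimension.

**Corollary 3.4.** *Suppose that $A\preceq RB$ with $R\ge1$, as holds when $dP/dQ\le R$. Without knowledge of $R$, one can estimate $\mathsf{KL}(A,B)$ with RMSE*
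$$
O_\delta\Big(\frac{d}{n\log n}\Big(R+\log\Big(1+\frac{n\log n}{d}\Big)\Big)+n^{\delta}\sqrt{\frac Rn}\Big).
$$
*For an absolute constant $C$ and large $d$, if $C\log^2d\le R\le d$ and $CRd/\log d\le n\le Rd^{3/2}$, the minimax RMSE is $\Theta(Rd/(n\log n))$.*

### 3.3 A Functional with No Logarithmic Gain

Learned features are often meaningful only up to rotation. Given a reference pair $(A^*,B^*)\in\mathcal S^2$, such as the class covariances of another model, define
$$
\mathrm{Align}(A,B)=\min_{O^\top O=I}\big(\|A-OA^*O^\top\|_1+\|B-OB^*O^\top\|_1\big).
$$
This functional is invariant under simultaneous rotation and is 1-Lipschitz in trace norm in each argument. Since $\mathbb E\|\hat A_n-A\|_1^2\le d\,\mathbb E\|\hat A_n-A\|_F^2\le d/n$, its plug-in estimator has RMSE at most $2\sqrt{d/n}$. Section 7 shows that this cannot be improved, even for testing.

**Theorem 3.5.** *There is an absolute constant $c>0$ such that, for all large $d$ and all $0<\epsilon\le c$, some reference pair has the following property. Any test that distinguishes $\mathrm{Align}(A,B)=0$ from $\mathrm{Align}(A,B)\ge\epsilon$ with probability at least $2/3$ requires $n\ge cd/\epsilon^2$.*

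## 4 Related Work

**Table 1.** Estimators of the Fréchet distance.

| Method | Data | Error |
|---|---|---|
| Plug-in | Bounded | $\Omega(\min\{1,\sqrt{d/n}\})$ in the worst case |
| Linear extrapolation [9] | Unspecified | No finite-sample bound |
| Random matrix correction [24] | Independent components | Consistent when $d/n\to c<1$ |
| Polynomial approximation [12] | Basis vectors | $\Theta(\sqrt{d/(n\log n)})$ |
| **This paper** | Bounded | $\Theta(\sqrt{d/(n\log n)})$ |

For the first row, take $d\le n$. Let $P$ give mass $p_i=1/(2n)$ to each set $\{\pm e_i\}$, symmetrically, and the rest to $0$. Let $Q$ be uniform on the vectors $\pm e_i$. Cauchy–Schwarz gives $\mathbb E\sqrt{\hat p_i}\le\sqrt{p_i/2}$, so $\mathsf B(\hat X_n)$ has bias at least $(\sqrt2-1)\sqrt{d/n}$. For $d>n$, use only $n$ coordinates.

### 4.1 Discrete Distributions

The logarithmic gain for symmetric properties is due to Valiant and Valiant [26]. Han, Jiao and Weissman [12] and Bu et al. [8] found the minimax rates for discrete divergences. These are the closest results to ours. They cover the diagonal case and supply the lower bounds in both corollaries. Hao and Orlitsky [14] formulated such gains as an amplification of $n$ samples to $n\log n$, and Theorem 3.2 is a statement of that kind for matrices.

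### 4.2 Covariance Functionals

**One matrix.** Kong and Valiant [18] estimate a covariance spectrum from sublinearly many samples, assuming independent components. Bach [3] and Ospanov and Farnia [20] bound the error of plug-in kernel entropies. Pospisil et al. [22] estimate the trace norm of a cross-covariance from paired observations. Each of these targets is a spectral function of a single mean matrix. Ours also depend on the relative position of two eigenbases.

**Bias reduction.** Combining plug-in values at several sample sizes is the generalized jackknife. Jiao and Han [16] analyze it in the binomial model, and Koltchinskii [17] applies it to smooth functionals of Gaussian covariances. Chong and Forsyth [9] use its first-order form for FID. We use it at order $\log n$. A ridge makes this stable, and a second extrapolation then removes most of the ridge.

**Alignment.** Han, Rigollet and Stepaniants [13] study the alignment of Gaussian covariances by permutations. Our lower bound concerns rotations. It uses Margulis's graphs of large girth [19], Grothendieck's inequality, and a simple case of information percolation [1, 21].

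## 5 Removing the Bias

The proof of Theorem 3.2 rests on four lemmas, proved in Appendix A. Fix $X=(A,B)$ and $\gamma\ge\tau$. For a pair $E=(E_1,E_2)$ of symmetric matrices, define its relative size
$$
r(E)=\max\big\{\|(A+\gamma I)^{-1/2}E_1(A+\gamma I)^{-1/2}\|,\ \|(B+\gamma I)^{-1/2}E_2(B+\gamma I)^{-1/2}\|\big\}.
$$
The ridge makes the sampling error small in this sense.

**Lemma 5.1.** *For $m\ge n/2$, the variable $r=r(\hat X_m-X)$ satisfies $\mathbb E r^\ell\le33\rho^\ell$ for $1\le\ell\le k$, and $\Pr(r>1/2)\le32n^{-3}$.*

Let $T_k(E)$ be the Taylor polynomial of degree $k$ of $E\mapsto D(X+\gamma\mathbf I+E)$ at zero. Operator convexity controls the remainder with no dependence on $d$.

**Lemma 5.2.** *For $Y\in\mathcal S^2$ and $r=r(Y-X)$,*
$$|D_\gamma(Y)-T_k(Y-X)|\le432M\big((2r)^{k-1}+(2r)^k\big).$$

The weights $a_i$ cancel the bias of the polynomial part exactly.

**Lemma 5.3.** *We have $\sum_ia_i\,\mathbb E\,T_k(\hat X_{m_i}-X)=D_\gamma(X)$ and $\sum_i|a_i|\le(8e)^k$.*

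The weights $b_j$ shrink the effective ridge by a factor of order $k^2$.

**Lemma 5.4.** *We have $\sum_jb_j=1$ and $\sum_j|b_j|\le(16e)^k$. For every $t\ge0$,*
$$\frac t{t+\gamma_*}\le\sum_jb_j\frac t{t+\gamma_j}\le1 .$$

*Proof of Theorem 3.2.* The total weight satisfies
$$\sum_{i,j}|a_ib_j|\le(128e^2)^k\le e^{7k}\le n^\delta.$$
The variance bound follows from the triangle inequality in $L^2$.

We have $m_i\ge n/2$ and $\gamma_j\ge\tau$. Lemmas 5.1 and 5.2, with $\gamma=\gamma_j$, bound each expected Taylor remainder by
$$432\cdot66\,M(2\rho)^{k-1}\le 3\cdot10^4e^{42/\delta}Mn^{-3}.$$
By Lemma 5.3, for large $n$,
$$
\Big|\mathbb E\hat D-\sum_jb_jD_{\gamma_j}(X)\Big|\le3\cdot10^4e^{42/\delta}Mn^{\delta-3}\le Mn^{-2}.
$$
The function $\gamma\mapsto D_\gamma(X)$ is bounded, nonincreasing and operator convex on $(0,\infty)$. By Lemma 2.2(b), it equals $\alpha+\int\frac t{t+\gamma}d\nu(t)$, and so $D_0(X)=\alpha+\int d\nu$. Integrating Lemma 5.4 against $\nu$ gives
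$$D_{\gamma_*}(X)\le\sum_jb_jD_{\gamma_j}(X)\le D_0(X).\qquad\blacksquare$$

## 6 Application to FID and the Kernel KL Divergence

To apply Theorem 3.2, we check Definition 3.1, bound the effect of the ridge, and bound the plug-in variance. The three lemmas are proved in Appendix B.

**Lemma 6.1.** *Both $\mathsf B$ and $\mathsf{KL}$ are Löwner divergences, with $M\le2$ and $M\le n$, respectively.*

**Lemma 6.2.** *For $\gamma>0$, we have $\mathsf B_0(X)-\mathsf B_\gamma(X)\le4\sqrt{\mathsf B_0(X)\,d\gamma}$. If $A\preceq RB$ with $R\ge1$, then*
$$\mathsf{KL}_0(X)-\mathsf{KL}_\gamma(X)\le d\gamma\Big(R+\log\Big(1+\frac1{d\gamma}\Big)\Big).$$

**Lemma 6.3.** *Let $m\ge n/2$ and $\gamma\ge\tau$. Then $\operatorname{Var}\mathsf B_\gamma(\hat X_m)=O(1/n)$. If $A\preceq RB$ with $R\ge1$, then $\operatorname{Var}\mathsf{KL}_\gamma(\hat X_m)=O((R+\log^2n)/n)$.*

*Proof of Corollary 3.3.* The vectors $(x_{2i-1}-x_{2i})/2$ are independent, lie in the unit ball, and have second moment $C_P/2$. The same holds for $Q$. Run Algorithm 1 with $D=\mathsf B$ on these $\lfloor n/2\rfloor$ vectors from each distribution. Output $\|\bar x-\bar y\|^2+2\hat D$, where $\bar x,\bar y$ are the original sample means.

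The vector $\bar x-\bar y$ has mean squared error at most $2/n$, and both it and its mean have norm at most $2$. So the first term estimates $\|\mu_P-\mu_Q\|^2$ with RMSE $O(n^{-1/2})$.

The target of the second term is $2\mathsf B(C_P/2,C_Q/2)=\mathsf B(C_P,C_Q)\le\Phi$. Theorem 3.2, Lemmas 6.1 and 6.2, and $\mathsf B_{\gamma_*}\ge0$ bound its bias by $O(\min\{\Phi,\sqrt{\Phi d\gamma_*}\}+n^{-2})$. By Theorem 3.2 and Lemma 6.3, its standard deviation is $O(n^{-1/2+\delta})$. This proves the first claim.

For the minimax upper bound, take $\delta=1/(4\kappa)$, so that $n^\delta\le d^{1/4}$. For the lower bound, map each discrete sample $i$ to $\pm e_i$ with an independent uniform sign. The resulting FID is $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, and Lemma 2.1(a) applies. ∎

*Proof of Corollary 3.4.* Apply Theorem 3.2 with $\delta/2$ in place of $\delta$, which absorbs the logarithm in Lemma 6.3. Lemmas 6.1–6.3 give the upper bound.

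In the stated range, $n\le d^{5/2}$ and $\log n=O(R)$. With $\delta=1/20$, we have $n^{1+2\delta}\log^2n=O(Rd^2)$. Hence every term of the bound is $O(Rd/(n\log n))$. The map $i\mapsto e_i$ and Lemma 2.1(b) give the lower bound. ∎

## 7 Alignment

We prove Theorem 3.5 by storing edge signs of a graph in a covariance matrix. Locally the graph is a tree, where any signs can be removed by flipping coordinates. Globally, random signs cannot be removed by any rotation that nearly preserves the other matrix.

**The graph.** Let $q=145$ and $\Delta=q-1=144$. The group $SL_2(\mathbb Z)$ has free subgroups of every finite rank. Fix free generators $g_{ab}$, $1\le a<b\le q$, of one such subgroup, and put $g_{ba}=g_{ab}^{-1}$.

Let $p$ be the largest prime with $N:=qp(p^2-1)\le d$. Bertrand's postulate gives $N\ge d/11$. Let $\Gamma=SL_2(\mathbb Z/p\mathbb Z)$. On $V=[q]\times\Gamma$, join $(a,x)$ to $(b,xg_{ab})$ for every $b\ne a$. This graph is $\Delta$-regular and has $N$ vertices.

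Identify $V$ with $N$ of the coordinates of $\mathbb R^d$. Call $\{a\}\times\Gamma$ block $a$, and call the remaining coordinates block $0$. Let $\Lambda$ be the diagonal matrix equal to $a$ on block $a$. For edge signs $\sigma$, let $W_\sigma$ be the signed adjacency matrix, padded with zeros. Write $W$ when all signs are $+1$.

**The distributions.** Fix $0<\eta\le1/2$. Let $P$ give $e_v$ probability $\Lambda_{vv}/(qN)$ and put the remaining mass at $0$. A sample from $Q_\sigma$ is drawn as follows.

- With probability $1-N/d$, output a uniform basis vector of block $0$.
- Otherwise, pick a uniform edge $uv$ and a sign $s$ with mean $\eta\sigma_{uv}$, and output $(e_u+se_v)/\sqrt2$.

Multiply every sample by an independent uniform sign, so that both distributions are centered. Their covariances are
$$
A=\frac{\Lambda}{qN},\qquad B_\sigma=\frac1d\Big(I+\frac\eta\Delta W_\sigma\Big).
$$
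The reference pair is the one with all signs $+1$.

We compare two priors on $\sigma$. Under the *balanced* prior, $\sigma_{uv}=\xi_u\xi_v$ for independent uniform vertex signs $\xi$. Under the *uniform* prior, the edge signs are independent and uniform. The following lemmas are proved in Appendix C.

**Lemma 7.1.** *Under the balanced prior, $\mathrm{Align}(A,B_\sigma)=0$. Under the uniform prior, $\mathrm{Align}(A,B_\sigma)\ge c_1\eta$ with probability at least $1-e^{-N/2}$, where $c_1=1/(64\Delta q^2)$.*

**Lemma 7.2.** *There is an absolute $c_2>0$ such that the following holds for large $d$ and $n\le c_2d/\eta^2$. If a $\mathrm{Poisson}(10n)$ number of samples is drawn from $Q_\sigma$, the laws of the data under the two priors have total variation distance at most $2/N$.*

*Proof of Theorem 3.5.* Let $\epsilon\le c_1/2$ and $\eta=\epsilon/c_1$. Suppose that a test succeeds with $n\le c_2d/\eta^2$ samples. The samples from $P$ do not depend on $\sigma$. A $\mathrm{Poisson}(10n)$ variable is smaller than $n$ with probability less than $0.01$, and otherwise we can run the test on the first $n$ samples.

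By Lemma 7.1, the acceptance probabilities under the two priors then differ by at least $1/3-0.02-e^{-N/2}$. For large $d$, this contradicts Lemma 7.2. Hence $n>c_2c_1^2d/\epsilon^2$. ∎

## 8 Discussion

In the ranges stated, FID and the kernel KL divergence are as easy to estimate for arbitrary bounded features as their discrete counterparts. Theorem 3.5 shows that invariance and Lipschitz continuity would not suffice for such a conclusion. The additional property that we use is operator convexity along segments.

Several questions remain. The constants in Algorithm 1 are very large, so our results identify rates and do not establish an advantage at practical sample sizes. The factor $n^\delta$ in the standard deviation prevents matching bounds when $n$ is very large relative to $d$. Finally, Definition 3.1 is only a sufficient condition, and we do not have a characterization of the invariant functionals that can be estimated from $o(d)$ samples.

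# Appendix

## A Proofs of Section 5

### A.1 Proof of Lemma 5.1

We use Minsker's intrinsic-dimension Bernstein inequality, in the form of [25, Theorem 7.7.1]. Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le L$ and $\sum_i\mathbb EZ_i^2\preceq U$. For $t\ge\sqrt{\|U\|}+L/3$,
$$
\Pr\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}U}{\|U\|}\exp\Big(-\frac{t^2/2}{\|U\|+Lt/3}\Big).
$$

Let $z_i=(A+\gamma I)^{-1/2}x_i$ and $S=\mathbb Ez_iz_i^\top$. Then $\|z_i\|^2\le1/\gamma$, $S\preceq I$ and $\operatorname{tr}S\le1/\gamma$. For $Z_i=\pm(z_iz_i^\top-S)/m$, we may take
$$L=\frac1{m\gamma},\qquad U=\frac{S+e_1e_1^\top}{m\gamma}.$$
Here $L\le\|U\|\le2L$ and $\operatorname{tr}U/\|U\|\le1+1/\gamma\le2n$. A union bound over the two signs and the two matrices gives
$$
\Pr(r\ge t)\le32n\exp\big(-m\gamma\min\{t,t^2\}/5\big).\tag{1}
$$
If $m\gamma\min\{t,t^2\}\ge10$, the condition on $t$ holds. Otherwise the right side exceeds one. So (1) is valid for all $t>0$.

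Put $\beta=m\gamma\rho^2/5$. Then $\beta\ge\log n\ge2k$, and (1) gives $\Pr(r\ge\rho s)\le32ne^{-\beta s}$ for $s\ge1$. Using $s^{\ell-1}\le e^{(\ell-1)(s-1)}$,
$$
\mathbb E(r/\rho)^\ell\le1+32n\int_1^\infty\ell s^{\ell-1}e^{-\beta s}ds\le1+\frac{32n\,\ell e^{-\beta}}{\beta-\ell+1}\le33 .
$$
Finally, (1) at $t=1/2$ gives the bound $32n^{1-1/(4\rho^2)}\le32n^{-3}$. ∎

### A.2 Proof of Lemma 5.2

Assume $r>0$, since otherwise $Y=X$. Let $f(t)=D(X+\gamma\mathbf I+t(Y-X))$. The argument of $D$ is PD for $|t|<1/r$, so Lemma 2.2(a) applies. Write $|\mu|$ for the total mass of its measure. The Taylor coefficient of $f$ of order $j\ge2$ is $\int s^{j-2}d\mu$. The sum of the coefficients of orders $0,\dots,k$ is $T_k(Y-X)$.

Since $\mathcal S^2$ is convex and $\gamma\ge1/n$, we have $0\le f\le M$ on $[0,1]$. Put $h=1/(1+2r)$. For $t\in[0,h]$ and $|s|\le r$, we have $|st|\le1/2$, and hence
$$f''(t)=\int\frac{2\,d\mu(s)}{(1-st)^3}\ge\frac{16}{27}|\mu|.$$
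It follows that $2M\ge f(0)-2f(h/2)+f(h)\ge\frac4{27}h^2|\mu|$. Evaluating the representation at $h$ then gives the second of the bounds
$$
|\mu|\le\frac{27M}{2h^2},\qquad |f'(0)|\le\frac{M+2h^2|\mu|}{h}\le\frac{28M}h .
$$

If $r\le1/2$, then $h\ge1/2$, and
$$|f(1)-T_k(Y-X)|=\Big|\int\frac{s^{k-1}}{1-s}\,d\mu(s)\Big|\le108Mr^{k-1}.$$
If $r>1/2$, then $1/h\le4r$, and
$$
|f(1)-T_k(Y-X)|\le M+|f'(0)|+|\mu|\sum_{j=2}^kr^{j-2}\le216M\sum_{j=0}^kr^j\le432M(2r)^k.\qquad\blacksquare
$$

### A.3 Proof of Lemma 5.3

The pair $\hat X_m-X$ is the average of $m$ independent, identically distributed, centered pairs $E_1,\dots,E_m$. For a $j$-linear form $H$ with $1\le j\le k$, expand
$$
\mathbb EH(\hat X_m-X,\dots,\hat X_m-X)=m^{-j}\sum_{i_1,\dots,i_j}\mathbb EH(E_{i_1},\dots,E_{i_j}).
$$
Group the terms by the partition of $[j]$ that records which indices are equal. A partition with a singleton contributes zero. Any other partition has $b$ blocks with $1\le b\le j/2$. It contributes $m^{-j}m(m-1)\cdots(m-b+1)$ times a number that does not depend on $m$.

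Therefore $\mathbb ET_k(\hat X_m-X)$ is a polynomial in $1/m$ of degree at most $k-1$, with constant term $D_\gamma(X)$. The $a_i$ are the Lagrange weights for evaluating such a polynomial at zero from the nodes $1/m_i$. This proves the identity.

Since $\lfloor n/(2k)\rfloor\ge n/(4k)$,
$$
\sum_i|a_i|\le\sum_i\frac{(4k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(8k)^{k-1}}{(k-1)!}\le(8e)^k.\qquad\blacksquare
$$

### A.4 Proof of Lemma 5.4

Define
$$
g(t)=\prod_{l=1}^{k-1}\Big(1-\frac t{2\tau}\cot^2\frac{l\pi}k\Big),\qquad
\psi(t)=\frac{g(t)}{\prod_{j=1}^k(1+t/\gamma_j)} .
$$
Partial fractions give $\psi(t)=\sum_jb_j/(1+t/\gamma_j)$. Hence $\sum_jb_j=\psi(0)=1$, and $\sum_jb_j\frac t{t+\gamma_j}=1-\psi(t)$. For the two-sided inequality, it suffices to show that $0\le\psi(t)\le\gamma_*/(\gamma_*+t)$ for $t>0$.

Write $t=2\tau\tan^2\theta$ with $0<\theta<\pi/2$. The identity $\sin k\theta=2^{k-1}\prod_{l=0}^{k-1}\sin(\theta+l\pi/k)$ gives
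$$
g(t)\cos^{2k-2}\theta=\prod_{l=1}^{k-1}\frac{\sin(l\pi/k+\theta)\sin(l\pi/k-\theta)}{\sin^2(l\pi/k)}=\frac{\sin^2k\theta}{k^2\sin^2\theta}=:K(\theta),
$$
the normalized Fejér kernel. Since $\gamma_j\le2\tau$, the denominator of $\psi$ is at least $\cos^{-2k}\theta$. Thus $0\le\psi(t)\le K(\theta)\cos^2\theta$.

Suppose that $K(\theta)\neq0$. Taking the second logarithmic derivative of the sine identity gives
$$\frac{k^2}{\sin^2k\theta}=\sum_{l=0}^{k-1}\frac1{\sin^2(\theta+l\pi/k)}.$$
Modulo $\pi$, the angles in this sum are equally spaced. Two of them are within $\pi/k$ of zero, and at least one of those has $l\ne0$. Keeping that term and the term $l=0$ yields $1/K(\theta)\ge1+k^2\sin^2\theta/\pi^2$. Therefore
$$
\psi(t)\le\frac1{1+k^2\tan^2\theta/\pi^2}=\frac{\gamma_*}{\gamma_*+t}.
$$

The numerator of $b_j$ is positive and at most $\prod_{l=1}^{k-1}\sin^{-2}(l\pi/k)=4^{k-1}/k^2$. Its denominator has absolute value at least $(j-1)!\,(k-j)!/(2k)^{k-1}$. Summing over $j$ gives
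$$\sum_j|b_j|\le\frac{(16k)^{k-1}}{(k-1)!}\le(16e)^k.\qquad\blacksquare$$

## B Proofs of Section 6

### B.1 Proof of Lemma 6.1

Both functions are smooth, nonnegative and homogeneous on PD pairs, and both vanish at $\mathbf I$. It remains to verify condition 2 and to bound $M$. Let $Y_0=(A_0,B_0)$ and $Y_1=(A_1,B_1)$ be PD pairs.

**Bures distance.** Put $A(z)=A_0+zA_1$ and $B(z)=B_0+zB_1$, and let $\arg z=\theta\in(0,\pi)$. For every nonzero complex vector $v$, the numbers $v^*A(z)v$ and $v^*B(z)v$ are nonzero, with arguments in $(0,\theta)$.

Suppose that $A(z)B(z)v=\lambda v$ with $v\ne0$, and put $w=B(z)v\ne0$. Then
$$w^*A(z)w=\lambda\,w^*v=\lambda\,\overline{v^*B(z)v}.$$
So $\lambda=|\lambda|e^{i\omega}\ne0$ with $0<\omega<2\theta$, and $\lambda/z$ has argument in $(-\theta,\theta)$. For $z>0$ the eigenvalues are positive, and the lower half-plane follows by conjugation. The spectrum of $A(z)B(z)/z$ thus avoids $(-\infty,0]$ whenever $z$ does.

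With principal square roots, the function
$$f(z)=\sqrt z\,\operatorname{tr}\big(A(z)B(z)/z\big)^{1/2}$$
is therefore holomorphic on $\mathbb C\setminus(-\infty,0]$. It equals $F(Y_0+zY_1)$ for $z>0$. In the upper half-plane, each eigenvalue contributes a term of argument $\omega/2\in(0,\pi)$. By Lemma 2.2(c) and homogeneity,
$$
F((1-u)Y_0+uY_1)=(1-u)f\Big(\frac u{1-u}\Big)=\alpha(1-u)+\beta u+\int\frac1t\Big(u-\frac{u^2}{u+t(1-u)}\Big)d\mu(t).
$$
The negative of each integrand is operator convex in $u$. Since the trace terms of $\mathsf B$ are affine, condition 2 follows. On $\mathcal S^2$, we have $\mathsf B_\gamma\le\mathsf B_0\le2$.

**Relative entropy.** We use an integral representation of the type in [27]. For positive scalars, Taylor's formula gives
$$
a\log\frac ab-a+b=\int_0^1\frac{(1-s)(a-b)^2}{sa+(1-s)b}\,ds .
$$
Let PD matrices $A,B$ have orthonormal eigenvectors $u_i,v_j$ and eigenvalues $\alpha_i,\beta_j$. The operator $\mathcal M_s:H\mapsto sAH+(1-s)HB$ on all real matrices has orthonormal eigenvectors $u_iv_j^\top$, with eigenvalues $s\alpha_i+(1-s)\beta_j$. Also $u_i^\top(A-B)v_j=(\alpha_i-\beta_j)\langle u_i,v_j\rangle$. Hence
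$$
\mathsf{KL}(A,B)=\sum_{i,j}\langle u_i,v_j\rangle^2\Big(\alpha_i\log\frac{\alpha_i}{\beta_j}-\alpha_i+\beta_j\Big)
=\int_0^1(1-s)\big\langle A-B,\mathcal M_s^{-1}(A-B)\big\rangle\,ds.\tag{2}
$$
Along the segment from $Y_0$ to $Y_1$, both $A-B$ and $\mathcal M_s$ are affine in $u$. The two endpoint values of $\mathcal M_s$ are PD, so a single congruence diagonalizes both. The inner product in (2) becomes a sum of terms $\ell_1(u)^2/\ell_2(u)$ with $\ell_2>0$, which proves condition 2.

After adding a ridge $\gamma$, all eigenvalues of $\mathcal M_s$ are at least $\gamma$. So (2) gives $\mathsf{KL}_\gamma(A,B)\le\|A-B\|_F^2/(2\gamma)\le1/\gamma$ on $\mathcal S^2$. ∎

### B.2 Proof of Lemma 6.2

Diagonalizing $A$ shows that $\mathsf B(A,A+\gamma I)\le d\gamma$, and the same holds for $B$. The triangle inequality gives $\sqrt{\mathsf B_0}-\sqrt{\mathsf B_\gamma}\le2\sqrt{d\gamma}$. Multiplying by $\sqrt{\mathsf B_0}+\sqrt{\mathsf B_\gamma}\le2\sqrt{\mathsf B_0}$ proves the first claim.

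For the second, differentiate:
$$
-\frac{d}{ds}\mathsf{KL}_s(X)=\operatorname{tr}\big[(A+sI)(B+sI)^{-1}\big]-d+\log\frac{\det(B+sI)}{\det(A+sI)}.
$$
Since $A+sI\preceq R(B+sI)$, the first two terms sum to at most $(R-1)d$. The last term is at most $\log\det(I+B/s)$. By concavity of the logarithm, for $s\le\gamma$ this is at most
$$d\log\Big(1+\frac1{ds}\Big)\le d\log\Big(1+\frac1{d\gamma}\Big)+d\log\frac\gamma s.$$
Integrating over $0<s\le\gamma$ proves the claim. ∎

### B.3 Proof of Lemma 6.3

Write $\tilde A=\hat A_m+\gamma I$, $\tilde B=\hat B_m+\gamma I$ and $Z=D(\tilde A,\tilde B)$. Let $(G,H)$ be the gradient of $D$ at this pair.

The Efron–Stein inequality [7, Theorem 3.1] states that $\operatorname{Var}Z\le\sum\mathbb E(Z-Z')_+^2$. The sum runs over the $2m$ samples, and $Z'$ is the value after replacing that sample by an independent copy. When $x_i$ is replaced by $x_i'$, convexity gives
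$$Z-Z'\le\frac{x_i^\top Gx_i-x_i'^\top Gx_i'}m.$$
We have $(x^\top Gx)^2\le x^\top G^2x$ on the unit ball, and $x_i'$ is independent of $G$. Treating the $y_i$ in the same way, we obtain
$$
\operatorname{Var}Z\le\frac2m\,\mathbb E\big[\operatorname{tr}G^2(\hat A_m+A)+\operatorname{tr}H^2(\hat B_m+B)\big].\tag{3}
$$
Let $\mathcal E$ be the event $r(\hat X_m-X)\le1/2$. By Lemma 5.1, it fails with probability at most $32n^{-3}$. On $\mathcal E$, we have $\hat A_m+A\preceq3\tilde A$ and $\hat B_m+B\preceq3\tilde B$.

**Bures distance.** Here $G=I-T$, where $T=\tilde B^{1/2}(\tilde B^{1/2}\tilde A\tilde B^{1/2})^{-1/2}\tilde B^{1/2}$. Since $T\tilde AT=\tilde B$ and $\operatorname{tr}T\tilde A=F(\tilde A,\tilde B)$,
$$\operatorname{tr}G^2\tilde A=Z\le2.$$
The first trace in (3) is therefore at most $6$ on $\mathcal E$. It is always at most $2(1+1/\gamma)\le4n$, because $A\preceq\tilde A/\gamma$. The second trace is symmetric. So (3) is $O(1/n)$.

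**Relative entropy.** Here $G=\log\tilde A-\log\tilde B$, so $\|G\|\le\log(1+1/\gamma)\le\log 2n$. Define
$$\mathcal L(U)=\int_0^\infty(\tilde B+sI)^{-1}U(\tilde B+sI)^{-1}ds,$$
the derivative of the logarithm at $\tilde B$. This map is self-adjoint and order preserving, with $\mathcal L(\tilde B)=I$ and $\mathcal L(I)=\tilde B^{-1}$. We have $H=I-J$ with $J=\mathcal L(\tilde A)\succeq0$, and so $H^2\preceq I+\|J\|J$.

On $\mathcal E$,
$$\tilde A\preceq\tfrac32(A+\gamma I)\preceq\tfrac32R(B+\gamma I)\preceq3R\tilde B,$$
so $\|J\|\le3R$. On the same event,
$$
\operatorname{tr}J(\hat B_m+B)=\operatorname{tr}\hat A_m\mathcal L(\hat B_m+B)+\gamma\operatorname{tr}\tilde B^{-1}(\hat B_m+B)\le3+2 .
$$
The second trace in (3) is thus at most $2+15R$ on $\mathcal E$. It is always $O(n^2)$, because $\|J\|\le1+1/\gamma$. So (3) is $O((R+\log^2n)/n)$. ∎

## C Proofs of Section 7

### C.1 Proof of Lemma 7.1

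For balanced signs, take $O=\operatorname{diag}(\xi)$, extended by ones on block $0$. It commutes with $\Lambda$ and satisfies $OWO^\top=W_\sigma$. This proves the first claim.

For uniform signs, fix $\alpha,\beta\in\{\pm1\}^V$. The quantity $\alpha^\top W_\sigma\beta$ is a sum of $N\Delta/2$ independent centered terms in $[-2,2]$. By Hoeffding's inequality, it exceeds $3N\sqrt\Delta$ with probability at most $e^{-9N/4}$. By a union bound, with probability at least $1-4^Ne^{-9N/4}\ge1-e^{-N/2}$, no choice of $\alpha,\beta$ exceeds this value. Assume this event.

Grothendieck's inequality [10, 11] states that replacing the signs in a real bilinear form by vectors of norm at most one multiplies its maximum by at most a constant smaller than $2$. Hence, for all such vectors $z_u$,
$$
\sum_{u,v}W_\sigma(u,v)\langle z_u,z_v\rangle\le6N\sqrt\Delta=\frac{N\Delta}2.\tag{4}
$$

Let $O$ be any orthogonal matrix, and let $O'$ be its block-diagonal part. Then $\|O'\|\le1$. The values of $\Lambda$ on distinct blocks differ by at least one, so
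$$
\|O-O'\|_F\le\|\Lambda O-O\Lambda\|_F=\|\Lambda-O\Lambda O^\top\|_F.\tag{5}
$$

We now use the change of variables behind Fell's absorption principle. For $u=(a,x)$, define $z_u\in\mathbb R^\Gamma$ by $z_u(h)=O((a,x),(a,hx))$. This is a rearranged part of a row of $O$, so $\|z_u\|\le1$. For a neighbor $v=(b,xg_{ab})$, substituting $y=hx$ gives
$$
(O'WO'^\top)(u,v)=\sum_{y\in\Gamma}O\big((a,x),(a,y)\big)\,O\big((b,xg_{ab}),(b,yg_{ab})\big)=\langle z_u,z_v\rangle .
$$
By (4), $\langle W_\sigma,O'WO'^\top\rangle\le N\Delta/2$. We also have $\|W_\sigma\|_F^2=\|W\|_F^2=N\Delta$ and $\|OWO^\top-O'WO'^\top\|_F\le2\Delta\|O-O'\|_F$. Therefore
$$
\|W_\sigma-OWO^\top\|_F^2\ge N\Delta-4\Delta\sqrt{N\Delta}\,\|O-O'\|_F.\tag{6}
$$
By (5) and (6), at least one of the following holds:
$$
\|\Lambda-O\Lambda O^\top\|_F^2\ge\frac N{64\Delta},\qquad\|W_\sigma-OWO^\top\|_F^2\ge\frac{N\Delta}2 .
$$
These two differences have operator norm at most $q$ and $2\Delta$, respectively. Using $\|U\|_1\ge\|U\|_F^2/\|U\|$, we get
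$$
\|A-OA^*O^\top\|_1\ge\frac1{64\Delta q^2}\qquad\text{or}\qquad\|B_\sigma-OB^*O^\top\|_1\ge\frac{\eta N}{4\Delta d}\ge\frac\eta{44\Delta}.
$$
Both bounds are at least $c_1\eta$. ∎

### C.2 Proof of Lemma 7.2

We first bound the girth, following [19]. Each vertex has exactly one neighbor in each other nonzero block. A cycle of length $\ell$ therefore gives a nonempty reduced word of length $\ell$ in the generators that equals $I$ modulo $p$. By freeness, the word differs from $I$ over $\mathbb Z$, so its operator norm is at least $p-1$. Its norm is also at most $(\max_{a\ne b}\|g_{ab}\|)^\ell$. For large $d$, every cycle thus has length at least $c_0\log N$, where $c_0>0$ is absolute.

Under Poisson sampling, the observations on different edges are independent given $\sigma$. The observations in block $0$ and the centering signs do not depend on $\sigma$. Each edge $e$ receives a Poisson number of signs of mean $\eta\sigma_e$, and the expected number is $\lambda=20n/(\Delta d)\le n/d$.

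Let $\mathcal P_+$ and $\mathcal P_-$ be the laws of the data on an edge when its sign is $+1$ and $-1$. Their KL divergence is $\lambda\eta\log\frac{1+\eta}{1-\eta}\le3\lambda\eta^2$. By Pinsker's inequality, their total variation distance $\theta$ is at most $2\eta\sqrt{n/d}\le2\sqrt{c_2}$. We can write
$$\mathcal P_\pm=(1-\theta)\mathcal P_0+\theta\,\mathcal P'_\pm$$
for some probability laws $\mathcal P_0$ and $\mathcal P'_\pm$.

The data can therefore be generated as follows. Declare each edge open with probability $\theta$, independently of the other edges and of $\sigma$. Closed edges draw from $\mathcal P_0$, and each open edge $e$ draws from $\mathcal P'_{\sigma_e}$.

If the open edges form a forest, their signs are independent and uniform under both priors, so the two conditional laws of the data coincide. The total variation distance is thus at most the probability of an open cycle. There are at most $N\Delta^\ell$ cycles of length $\ell$. Choose $c_2$ so small that $\Delta\theta\le\min\{1/2,e^{-2/c_0}\}$. The probability of an open cycle is then at most
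$$
\sum_{\ell\ge c_0\log N}N(\Delta\theta)^\ell\le\frac2N.\qquad\blacksquare
$$
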